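\documentclass[amsmath,amssymb,aps]{revtex4}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Current distribution of the asymmetric fragmentation process
from independent random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short derivation of the current distribution found by R\'akos and
Sch\"utz for the totally asymmetric fragmentation process with step initial
state and hopping probability $0<p<1$. One product of difference operators
turns the probability that the $N$th particle has hopped $M$ times into an
average over $N$ independent random walks. For $M\geq N$ the hitting times of
these walks give the Meixner ensemble with its normalization, and the case
$M<N$ follows by symmetry. No transition probabilities, Young tableaux or
interlacing arrays are needed. From the same average we prove the Tracy-Widom
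limit for fixed $p$ and $M/N\to\gamma\in(0,\infty)$ by estimating two single
integrals. The corresponding results for the continuous-time totally
asymmetric simple exclusion process are included.
\end{abstract}

\maketitle

\section{Introduction}

Driven lattice gases in one dimension are among the few nonequilibrium systems
whose fluctuations can be computed exactly. Johansson \cite{Joha00} discovered
that the current of the totally asymmetric simple exclusion process (TASEP),
started from a step, is governed by a random matrix ensemble. R\'akos and
Sch\"utz \cite{Rako05} obtained this result from the Bethe ansatz and extended
it to a discrete-time fragmentation process due to Priezzhev. The final
formula is simple, but its derivations pass through much larger structures.
The purpose of this paper is to reach it directly from the update rule.

In the fragmentation process each site of $\mathbb Z$ holds at most one
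particle. Fix $0<p<1$ and put $q=1-p$. In one time step, independently for
each cluster of $n$ adjacent particles, exactly the first $k$ particles from
the right advance by one site with probability $p^kq$ for $0\leq k<n$, and the
whole cluster advances with probability $p^n$. Label the particles from right
to left and give them independent coins $c_i\in\{0,1\}$ with
$\Prob[c_i=1]=p$. A time step $x\to x'$ is then
\begin{equation}
\label{rule}
x_1'=x_1+c_1,\qquad x_i'=\min(x_i+c_i,\;x_{i-1}'-1)\quad (i\geq 2),
\end{equation}
because under this rule a particle moves precisely when its own coin and all
coins ahead of it in its cluster show 1.

Throughout we start from the step state, in which exactly the sites $\leq 0$
are occupied. Let $P(M,N,t)$ be the probability that particle $N$ has hopped
at least $M$ times by time $t$. The number $J(x,t)$ of particles which have
crossed the bond $(x,x+1)$ satisfies
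\begin{equation}
\label{current}
\Prob[J(x,t)>m]=P(M,N,t),\qquad M-N=x,\quad \min(M,N)=m+1 ,
\end{equation}
so $P$ is the distribution of the current across any bond.

In Sec.~\ref{discrete} we state the results of Ref.~\cite{Rako05}, review the
existing derivations and give the new one. The proof of the exact formula is
contained in Secs.~\ref{reduction} and \ref{calculation}. The scaling limit is
derived in Sec.~\ref{asymptotic}, with one estimate placed in the appendix.
Sec.~\ref{continuous} treats continuous time, and Sec.~\ref{conclusions}
contains concluding remarks.

\section{The discrete-time fragmentation process}
\label{discrete}

\subsection{Known results}

\subsubsection{Current distribution}

We write $(n)_k=n(n-1)\cdots(n-k+1)$ and
$\Delta(x)=\prod_{1\leq i<j\leq N}(x_i-x_j)$. Recall that
$\Delta(x)=\det[\pi_{N-j}(x_i)]_{i,j=1}^N$ for any monic polynomials $\pi_k$
of degree $k$. We shall prove the following three statements of
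Ref.~\cite{Rako05}.

(i) For $M\geq N\geq 1$ and integer $t\geq 0$,
\begin{equation}
\label{meixner}
P(M,N,t)=\frac{p^{MN}q^{-MN+N(N+1)/2}}{\prod_{j=1}^N j!\,(M-j)!}
\sum_{t_1,\dots,t_N=0}^{t-1}\Delta(t_1,\dots,t_N)^2
\prod_{j=1}^N (t_j)_{M-N}\,q^{t_j}.
\end{equation}
In the variables $t_j-M+N$ this is the distribution of the largest point of
the Meixner ensemble.

(ii) Let $P_\text{DTASEP}$ denote the same probability for the TASEP with
parallel update. For all $M,N\geq1$, with $P=0$ at negative times,
\begin{equation}
\label{symmetry}
P(M,N,t)=P_\text{DTASEP}(M,N,t+N-1)=P(N,M,t+N-M).
\end{equation}

(iii) Put
\begin{equation}
\omega(\gamma)=\frac{(\sqrt q+\sqrt\gamma)^2}{p},\qquad
\sigma(\gamma)=\frac{q^{1/6}\gamma^{-1/6}}{p}
(\sqrt q+\sqrt\gamma)^{2/3}(1+\sqrt{q\gamma})^{2/3}.
\end{equation}
Fix $p$, $\gamma\in(0,\infty)$ and $s\in\mathbb R$, and let $N\to\infty$. Then
\begin{equation}
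\label{limit}
P(M,N,t)\to F_\text{GUE}(s)\qquad\text{if}\qquad
M/N\to\gamma,\quad t=N\omega(M/N)+\sigma(\gamma)N^{1/3}(s+o(1)).
\end{equation}
This contains the case $M=[\gamma N]$,
$t=[N\omega(\gamma)+\sigma(\gamma)N^{1/3}s]$ stated in Ref.~\cite{Rako05}.
The Tracy-Widom distribution \cite{Trac94} is the Fredholm determinant
\begin{equation}
\label{TW}
F_\text{GUE}(s)=\det(1-H_s^2)_{L^2(0,\infty)},\qquad
H_s(\xi,\eta)=\Ai(s+\xi+\eta).
\end{equation}

\subsubsection{Earlier derivations}

Johansson \cite{Joha00} proved the parallel-update version of (\ref{meixner})
with the Robinson-Schensted-Knuth (RSK) correspondence, and the limit with
asymptotics of Meixner polynomials. R\'akos and Sch\"utz start from the
determinantal transition probability \cite{Schu97,Bran04}, sum it over final
configurations and transform the result by repeated partial summation. For
the limit they rely on Ref.~\cite{Joha00}. Nagao and Sasamoto \cite{Naga04}
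found a similar derivation in continuous time. Johansson later gave a proof
without RSK \cite{Joha10}, which first establishes a determinantal transition
probability for last passage times.

A second approach identifies particle $N$ with the lowest of $N$ non-colliding
walks. This has been done with RSK \cite{Joha01,Diek08}, with queueing theory
\cite{OCon02,Koni02} and with dynamics on interlacing arrays of $N(N+1)/2$
particles \cite{Warr09,Boro14}. Our intermediate formula (\ref{free}) is the
fixed-time form of this known identity. Its equivalence to (\ref{meixner}) is
a form of the known relation between the Krawtchouk and Meixner ensembles
\cite{Joha02}.

The work closest to ours is that of Dieker and Warren \cite{Diek08}. Up to a
change of coordinates, the operator $\D$ below is their kernel $\Pi$ for equal
rates. They obtain it by deducing an intertwining relation from RSK, evaluating
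the intertwining kernel by the Gessel-Viennot formula, and inverting it. Here
we observe that the three properties of $\D$ which are needed can be read off
from its product form. Replacing exclusion by a boundary condition is the first
step of the Bethe ansatz \cite{Schu97}, and meeting such a condition by
differentiating an antisymmetric function is familiar from the Bose gas
\cite{Gaud14}. A different verification of the backward equation, for a
Fredholm determinant in continuous time, is given in Ref.~\cite{Nica20}.

\subsection{Reduction to independent walks}
\label{reduction}

By (\ref{rule}) the first $N$ particles evolve autonomously. Shift the lattice
so that their positions $X(t)=(X_1(t),\dots,X_N(t))$ start at
\[
\delta=(N-1,\dots,1,0).
\]
Then $P(M,N,t)=\Prob[X_N(t)\geq M]$. Let $Y(t)$ consist of $N$ independent
walks which also start at $\delta$ and make the steps $y\to y+c$. We claim that
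for all $M\geq0$
\begin{equation}
\label{free}
P(M,N,t)=\frac{1}{\Delta(\delta)}\,
\E\Big[\Delta(Y(t))\,\mathbf 1\{\min_i Y_i(t)\geq M\}\Big].
\end{equation}

For functions on $\mathbb Z^N$ let $\nabla_i\Psi(x)=\Psi(x)-\Psi(x-e_i)$, where
$e_i$ is the $i$th unit vector, and define
\begin{equation}
\D=\nabla_1^{N-1}\nabla_2^{N-2}\cdots\nabla_{N-1}.
\end{equation}
Thus $\D\Psi(x)$ is a linear combination of the values $\Psi(y)$ with
\begin{equation}
\label{box}
x_i-(N-i)\leq y_i\leq x_i\qquad(1\leq i\leq N),
\end{equation}
and $\Psi(x)$ has coefficient 1. Let $\Psi$ be any antisymmetric function.

(a) \emph{$\D\Psi$ does not feel the exclusion: $\D\Psi(x')=\D\Psi(x+c)$ for
every step (\ref{rule}) from $x_1>\dots>x_N$.}
The operator $\nabla_i\D$ contains $\nabla_{i-1}$ and $\nabla_i$ to the same
power. So $\nabla_i\D\Psi$ is antisymmetric in the coordinates $i-1$ and $i$,
and vanishes when they are equal. In other words,
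\begin{equation}
\label{boundary}
\D\Psi(y)=\D\Psi(y-e_i)\qquad\text{whenever } y_i=y_{i-1}.
\end{equation}
Now $x_i+c_i\leq x_{i-1}\leq x'_{i-1}$. Hence $x'$ is obtained from $x+c$ by
going through $i=2,\dots,N$ and lowering coordinate $i$ by one whenever it
equals the current coordinate $i-1$. By (\ref{boundary}) none of these
corrections changes $\D\Psi$.

(b) \emph{$\D\Psi(\delta)=\Psi(\delta)$.}
For $x=\delta$ the box (\ref{box}) is $0\leq y_i\leq N-i$. A nonzero term must
have distinct coordinates, which forces $y_N=0$, then $y_{N-1}=1$, and so on.

(c) \emph{If $\Psi(x)=\Delta(x)\mathbf 1\{\min_i x_i\geq M\}$, then
$\D\Psi(x)=\Delta(\delta)\mathbf 1\{x_N\geq M\}$ for $x_1>\dots>x_N$.}
In the box (\ref{box}) we have $y_i\geq x_i-(N-i)\geq x_N=y_N$, so the
indicator is constant there and equals $\mathbf 1\{x_N\geq M\}$. The operator
$\D$ lowers the degree of a polynomial by at least $N(N-1)/2$, which is the
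degree of $\Delta$. So $\D\Delta$ is a constant, and by (b) the constant is
$\Delta(\delta)$.

The free step $K\Psi(x)=\E\,\Psi(x+c)$ commutes with $\D$ and preserves
antisymmetry. Property (a) therefore gives
$\E\,\D\Psi(X(t))=\E\,\D K\Psi(X(t-1))$. Iterating this and using (b), we get
\begin{equation}
\E\,\D\Psi(X(t))=\D K^t\Psi(\delta)=K^t\Psi(\delta)=\E\,\Psi(Y(t)).
\end{equation}
With the function $\Psi$ of (c) this is (\ref{free}).

\subsection{Calculation of $P(M,N,t)$}
\label{calculation}

Let $M\geq N$ and put $d=M-N$. Walk $i$ needs $d+i$ hops to reach the site $M$.
Denote its arrival time by $t_i+1$. These times are independent, and the
probability of the value $t_i$ is
\begin{equation}
\label{arrival}
\binom{t_i}{d+i-1}p^{d+i}q^{t_i-d-i+1}
=\frac{p^{d+i}q^{-d-i+1}}{(d+i-1)!}\;(t_i)_d\,q^{t_i}\;(t_i-d)_{i-1}.
\end{equation}
The indicator in (\ref{free}) says that all $t_i\leq t-1$. Given such arrival
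times, the overshoots $Y_i(t)-M$ are independent binomial variables with
$t-1-t_i$ trials. Their factorial moments are $p^k(t-1-t_i)_k$. Averaging the
determinant $\Delta(Y(t))=\det[(Y_i(t)-M)_{N-j}]$ row by row gives
\begin{equation}
\label{overshoot}
\E[\Delta(Y(t))\mid t_1,\dots,t_N]=p^{N(N-1)/2}\prod_{i<j}(t_j-t_i).
\end{equation}
This is the first Vandermonde factor. Inserting (\ref{arrival}),
(\ref{overshoot}) and $\Delta(\delta)=\prod_{i=1}^N(i-1)!$ into (\ref{free}),
we find
\begin{equation}
P(M,N,t)=\frac{p^{MN}q^{-MN+N(N+1)/2}}{\prod_{i=1}^N(i-1)!\,(d+i-1)!}
\sum_{t_1,\dots,t_N=0}^{t-1}\;\prod_{i<j}(t_j-t_i)
\prod_{i=1}^N (t_i)_d\,q^{t_i}\;\prod_{i=1}^N(t_i-d)_{i-1}.
\end{equation}
Apart from the last product the summand is antisymmetric. As in
Ref.~\cite{Rako05}, we may then replace that product by its antisymmetrization
\[
\frac1{N!}\det[(t_i-d)_{j-1}]=\frac1{N!}\prod_{i<j}(t_j-t_i).
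\]
This is the second Vandermonde factor, and (\ref{meixner}) is proved.

\subsection{Parallel update and the case $M<N$}
\label{lpp}

For (\ref{symmetry}) we use the usual recursion for the hopping times, as in
Ref.~\cite{Joha00}. Let $T(m,n)$ be the time of the $m$th hop of particle $n$,
with $T=0$ if $m=0$ or $n=0$. This hop is permitted from the step
$\max\{T(m-1,n)+1,\,T(m,n-1)\}$ on. It occurs after $W(m,n)$ failed coins,
where the $W(m,n)$ are independent and $\Prob[W=k]=pq^k$. Define
\begin{equation}
\label{G}
G(m,n)=\max\{G(m-1,n),\,G(m,n-1)\}+W(m,n),\qquad G(0,n)=G(m,0)=0 .
\end{equation}
By induction $T(m,n)=G(m,n)+m$ for $m,n\geq1$. With parallel update the hop is
permitted from the step $\max\{T(m-1,n),\,T(m,n-1)\}+1$ on, which gives
$T(m,n)=G(m,n)+m+n-1$ instead. Since $G(M,N)$ and $G(N,M)$ have the same law,
all three terms in (\ref{symmetry}) equal $\Prob[G(M,N)\leq t-M]$.

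\subsection{Asymptotic form of the distribution}
\label{asymptotic}

We start from (\ref{free}), which holds for all $M$ and $N$, so that all
$\gamma>0$ are treated together. The method is the standard one of
biorthogonal functions and a double saddle point \cite{Joha10,Boro07}, with the
kernel kept in factorized form as in Ref.~\cite{Mate21}.

\subsubsection{A finite determinant}

Put $g(z)=(q+pz)^t$ and define $\phi_k(y)$ and $\psi_k(y)$ for $k,y\geq0$ by
expansions around $z=0$ and $z=1$ respectively:
\begin{equation}
\label{phipsi}
g(z)(1-z)^k=\sum_{y}\phi_k(y)z^y,\qquad
\frac{z^y}{g(z)}=\sum_{k}\psi_k(y)(1-z)^k .
\end{equation}
The function $\psi_k$ is a polynomial of degree $k$ in $y$. Dividing the first
equation by $g$ and inserting the second shows that
$\sum_{y\geq0}\phi_k(y)\psi_l(y)=\delta_{kl}$.

By independence, the average in (\ref{free}) is
$\det\big[\sum_{y\geq M}\Prob[Y_i(t)=y]\,y^{N-j}\big]$, and $Y_i(t)$ has the
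generating function $g(z)z^{N-i}$. Row operations replace $z^{N-i}$ by
$(1-z)^{N-i}$, and column operations replace $y^{N-j}$ by $\psi_{N-j}(y)$.
They multiply the determinant by a factor independent of $M$, which is fixed
by $P(0,N,t)=1$. Hence
\begin{equation}
\label{det}
P(M,N,t)=\det\Big[\sum_{y\geq M}\phi_k(y)\psi_l(y)\Big]_{k,l=0}^{N-1}
=\det\Big[\delta_{kl}-\sum_{y=0}^{M-1}\phi_k(y)\psi_l(y)\Big]_{k,l=0}^{N-1}.
\end{equation}

For $1\leq n\leq N$ and $1\leq m\leq M$ let
\begin{equation}
f(z)=g(z)(1-z)^Nz^{-M},\qquad f_{nm}(z)=f(z)\,z^m(1-z)^{-n}.
\end{equation}
By Cauchy's formula, $\phi_{N-n}(M-m)$ is the mean of $f_{nm}$ over a circle
$|z|=r<1$, and $\psi_{N-n}(M-m)$ is the mean of $1/f_{nm}$ over a circle
$|1-z|=\rho<1$. For $\zeta\in(0,1)$ define
\begin{equation}
A_{nm}=\phi_{N-n}(M-m)/f_{nm}(\zeta),\qquad
B_{mn}=\psi_{N-n}(M-m)\,f_{nm}(\zeta).
\end{equation}
The factors $f_{nm}(\zeta)$ only conjugate the matrix in (\ref{det}) by a
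diagonal matrix, so $P(M,N,t)=\det(1-AB)$.

\subsubsection{Scaling limit}

Put $t_0=N\omega(M/N)=(\sqrt M+\sqrt{qN})^2/p$ and choose
\begin{equation}
\zeta=\frac{\sqrt{qM}}{\sqrt N+\sqrt{qM}},\qquad
\epsilon^{-3}=\frac{(\sqrt N+\sqrt{qM})^2}{\zeta(1-\zeta)(q+p\zeta)},\qquad
\alpha=\frac\epsilon\zeta,\qquad\beta=\frac{\epsilon}{1-\zeta}.
\end{equation}
In the limit (\ref{limit}), $\zeta$ converges to a point of $(0,1)$, while
$\epsilon$, $\alpha$ and $\beta$ are of order $N^{-1/3}$. Direct calculation
gives
\begin{equation}
\label{saddle}
\frac{f'(z)}{f(z)}=-\frac{(\sqrt N+\sqrt{qM})^2(z-\zeta)^2}{z(1-z)(q+pz)}
+\frac{p(t-t_0)}{q+pz},\qquad
\frac{q+p\zeta}{p\epsilon}=\sigma(M/N)N^{1/3}.
\end{equation}
It follows that $\frac{d}{dv}\ln f(\zeta-\epsilon v)\to v^2-s$, locally
uniformly in $v\in\mathbb C$. Introduce
\[
z(v)=\zeta e^{-\alpha v}=\zeta-\epsilon v+O(\epsilon^2),\qquad
w(v)=1-(1-\zeta)e^{-\beta v}=\zeta+\epsilon v+O(\epsilon^2).
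\]
Then, again locally uniformly,
\begin{equation}
\label{cubic}
\ln\frac{f(z(v))}{f(\zeta)}\to\frac{v^3}3-sv,\qquad
\ln\frac{f(\zeta)}{f(w(v))}\to\frac{v^3}3-sv .
\end{equation}
For $v=1+i\lambda$ with real $\lambda$, the points $z=z(v)$ and $w=w(v)$ run
through circles around $0$ and $1$. Thus
\begin{align}
\label{A}
\frac{A_{nm}}{\alpha}&=\int_{-\pi/\alpha}^{\pi/\alpha}\frac{d\lambda}{2\pi}\,
\frac{f(z)}{f(\zeta)}\Big(\frac z\zeta\Big)^m
\Big(\frac{1-\zeta}{1-z}\Big)^n,\\
\label{B}
\frac{B_{mn}}{\beta}&=\int_{-\pi/\beta}^{\pi/\beta}\frac{d\lambda}{2\pi}\,
\frac{f(\zeta)}{f(w)}\Big(\frac\zeta w\Big)^m
\Big(\frac{1-w}{1-\zeta}\Big)^n .
\end{align}
If $\alpha m\to\xi$ and $\beta n\to\eta$, both integrands tend to
$\exp[v^3/3-(s+\xi+\eta)v]$. The integral of this function against
$d\lambda/2\pi$ over $\mathbb R$ is $\Ai(s+\xi+\eta)$. In the appendix we show
that for large $N$ both integrands are bounded in modulus by
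\begin{equation}
\label{bound}
C\,e^{-\kappa\lambda^2}\,e^{-(\alpha m+\beta n)/2},
\end{equation}
with $C,\kappa>0$ independent of $N$, $m$, $n$ and $\lambda$.

Define kernels on $(0,\infty)^2$ by $\hat A(\eta,\xi)=A_{nm}/\alpha$ and
$\hat B(\xi,\eta)=B_{mn}/\beta$, where $m=\lceil\xi/\alpha\rceil$ and
$n=\lceil\eta/\beta\rceil$. They are set to zero if $m>M$ or $n>N$. The kernel
of $\hat A\hat B$ equals $(AB)_{nn'}/\beta$ on squares of side $\beta$, so
$\det(1-\hat A\hat B)=\det(1-AB)$. By (\ref{bound}) and dominated convergence,
$\hat A$ and $\hat B$ tend to $H_s$ pointwise. They are bounded by a constant
times $e^{-(\xi+\eta)/2}$, so they also converge in Hilbert-Schmidt norm.
Their product then converges in trace norm, in which the Fredholm determinant
is continuous \cite{Simo05}. Hence $P(M,N,t)\to\det(1-H_s^2)$, which is
(\ref{limit}).

\section{Continuous time TASEP}
\label{continuous}

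\subsection{Exact distribution}

In this section $P(M,N,t)$ refers to the TASEP with hopping rate 1 and step
initial state. Its hopping times obey (\ref{G}) with exponential weights of
mean 1, and they have continuous distributions. As $p\to0$ the variables
$pW(m,n)$ converge in law to these weights. Therefore $P(M,N,t)$ is the limit
of the discrete-time probability at time $[t/p]$. In this limit
(\ref{meixner}) is a Riemann sum in the variables $\tau_j=pt_j$, and for
$M\geq N$ we obtain the Laguerre ensemble \cite{Joha00,Rako05,Naga04}
\begin{equation}
P(M,N,t)=\frac1{\prod_{j=1}^N j!\,(M-j)!}\int_{[0,t]^N}\Delta(\tau)^2
\prod_{j=1}^N\tau_j^{M-N}e^{-\tau_j}\,d^N\tau .
\end{equation}
The symmetry (\ref{symmetry}) becomes $P(M,N,t)=P(N,M,t)$.

\subsection{Asymptotic form}

Binomial distributions converge to Poisson distributions together with all
moments, so (\ref{free}) holds with Poisson walks. Sec.~\ref{asymptotic} now
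applies with $g(z)=e^{t(z-1)}$ and
\[
t_0=(\sqrt M+\sqrt N)^2,\qquad \zeta=\frac{\sqrt M}{\sqrt M+\sqrt N},\qquad
\epsilon^{-3}=\frac{t_0}{\zeta(1-\zeta)}.
\]
In place of (\ref{saddle}) one has
$f'(z)/f(z)=-t_0(z-\zeta)^2/[z(1-z)]+t-t_0$ and
$1/\epsilon=\sigma(M/N)N^{1/3}$, where now
\begin{equation}
\omega(\gamma)=(1+\sqrt\gamma)^2,\qquad
\sigma(\gamma)=\gamma^{-1/6}(1+\sqrt\gamma)^{4/3}.
\end{equation}
So (\ref{cubic}) is unchanged. The appendix gives (\ref{bound}) in this case
too, and (\ref{limit}) follows with these constants.

To express the result through the current, fix $0\leq\nu<1$ and
$s\in\mathbb R$. In (\ref{current}) take $x=[\nu t]$ and let $m$ be the integer
part of the threshold in (\ref{Jlimit}) below. A Taylor expansion gives
$M/N\to\gamma=(1+\nu)^2/(1-\nu)^2$ and
$t-t_0=-\sigma(\gamma)N^{1/3}(s+o(1))$. Thus
\begin{equation}
\label{Jlimit}
\lim_{t\to\infty}\Prob\Big[J([\nu t],t)\leq\frac t4(1-\nu)^2
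+2^{-4/3}(1-\nu^2)^{2/3}t^{1/3}s\Big]=1-F_\text{GUE}(-s).
\end{equation}

\section{Conclusions}
\label{conclusions}

For the step initial state, the current distribution of the fragmentation
process follows from three elementary properties of the operator $\D$. It
removes the exclusion rule, it acts trivially at the packed configuration, and
it sends the Vandermonde determinant to a constant. The transition
probabilities of the interacting system are never computed, and the only
determinant identity used for the exact formula is Vandermonde's. The points
of the Meixner ensemble are, up to a shift, the times at which independent
walks reach one site. One Vandermonde factor comes from the overshoots of the
walks and the other from their staggered starting points. The same
representation gives the Tracy-Widom limit for fixed $p$ and every
$\gamma\in(0,\infty)$ without asymptotics of orthogonal polynomials.

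\appendix
\section{Bounds on the two circles}

We prove (\ref{bound}) for large $N$. The circles in (\ref{A}) and (\ref{B})
are $z=re^{i\theta}$ with $r=\zeta e^{-\alpha}$, $\theta=-\alpha\lambda$, and
$w=1-\rho e^{i\theta}$ with $\rho=(1-\zeta)e^{-\beta}$,
$\theta=-\beta\lambda$. In both cases $|\theta|\leq\pi$.

On these circles
\[
\frac{|z|}\zeta=e^{-\alpha},\qquad
\frac{|1-z|}{1-\zeta}\geq\frac{1-r}{1-\zeta}\geq e^{\beta/2},\qquad
\frac{|1-w|}{1-\zeta}=e^{-\beta},\qquad
\frac{|w|}{\zeta}\geq\frac{1-\rho}{\zeta}\geq e^{\alpha/2},
\]
because $(1-r)/(1-\zeta)=1+\beta+O(\epsilon^2)$ and
$(1-\rho)/\zeta=1+\alpha+O(\epsilon^2)$. This gives the last factor of
(\ref{bound}).

Put $u=|1-e^{i\theta}|^2$, so that $4\theta^2/\pi^2\leq u\leq4$. For real $x$
and $y$ one has $|x+ye^{i\theta}|^2=(x+y)^2-xyu$. On the first circle, the
inequality $1+x\leq e^x$ yields
\begin{equation}
\label{first}
\left|\frac{f(z)}{f(r)}\right|^2
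=\Big(1-\frac{pqr\,u}{(q+pr)^2}\Big)^t\Big(1+\frac{r\,u}{(1-r)^2}\Big)^N
\leq e^{-Lu},\qquad
L=\frac{tpqr}{(q+pr)^2}-\frac{Nr}{(1-r)^2}.
\end{equation}
On the second circle put $a=\rho/(1-\rho)^2$ and $b=p\rho/(1-p\rho)^2$. Since
$a\geq b>0$, Bernoulli's inequality gives $1+au\leq(1+bu)^{a/b}$. Hence
\begin{equation}
\label{second}
\left|\frac{f(1-\rho)}{f(w)}\right|^2=(1+au)^M(1+bu)^{-t}
\leq(1+bu)^{-L'/b},\qquad L'=tb-Ma .
\end{equation}
Now $L=(r\partial_r)^2\ln f(r)$ and $L'=-(\rho\partial_\rho)^2\ln f(1-\rho)$.
So $\alpha^2L$ and $\beta^2L'$ are the second derivatives at $v=1$ of the two
analytic functions in (\ref{cubic}), and both tend to 2. In particular $L'>0$,
and the right side of (\ref{second}) is at most $e^{-L'u/(1+4b)}$, with
$b\leq p/q^2$. Using $u\geq4\theta^2/\pi^2$, we see that (\ref{first}) and
(\ref{second}) are both at most $e^{-2\kappa\lambda^2}$ for some fixed
$\kappa>0$. Finally, $f(r)/f(\zeta)$ and $f(\zeta)/f(1-\rho)$ are bounded by
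(\ref{cubic}) at $v=1$. This proves (\ref{bound}).

In continuous time the factors with exponents $t$ and $-t$ in (\ref{first})
and (\ref{second}) are replaced by $e^{-tru}$ and $e^{-t\rho u}$. The upper
bounds become $e^{-Lu}$ and $e^{-L'u}$ with $L=tr-Nr/(1-r)^2$ and
$L'=t\rho-Ma$. These are again the second derivatives $(r\partial_r)^2\ln f(r)$
and $-(\rho\partial_\rho)^2\ln f(1-\rho)$, so the same conclusion holds.

\end{document}
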